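# A short proof of the compact formulation for Stackelberg Security Games with paired resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bucarey, Casorrán, Labbé, Ordóñez and Figueroa showed that a Stackelberg Security Game in which precincts form $m$ disjoint pairs, each protecting one of its targets, can be formulated with coverage variables and matching constraints. Their proof combines the linear description of the $m$-matching polytope with a geometric procedure that distributes targets over the matchings. We give a shorter, self-contained proof. Pure strategies are the $m$-matchings of a multigraph, which makes the geometric procedure unnecessary. A single least squares argument then produces the required mixed strategy, so Edmonds' theorem and its fixed cardinality version need not be cited. The theorem is obtained in its original generality.

*Keywords:* Stackelberg Games, Compact Formulations, Matching Polytope

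## 1. Introduction

This article concerns the border patrol game of Bucarey et al. [1]. A defender commits to a random patrol plan. An attacker of a random type observes its distribution and chooses a target. The defender has exponentially many plans, and the main theorem of [1] says that the distribution can be replaced by polynomially many marginal probabilities subject to explicit linear constraints. We give a simpler proof of that theorem.

### 1.1. Motivational Example

Suppose that two precincts can be paired, the first containing targets $\alpha,\beta$ and the second a target $\gamma$. The model in [1] draws one edge between them and treats the choice of target as a second decision. We draw three parallel edges, labelled $\alpha$, $\beta$ and $\gamma$. Choosing an edge now settles both the pairing and the target. If this is done for every admissible pair, a complete patrol plan is just a matching.

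### 1.2. Problem statement

The game has a formulation (D2), with one variable for each plan, and a compact formulation (BP). Both are recalled in Section 2. The task is to prove that they are equivalent [1, Theorem 3]. The difficult part is to show that all marginal probabilities allowed by (BP) come from a distribution over plans.

### 1.3. Literature Review

Formulation (D2) is due to Paruchuri et al. [10], and coverage variables for security games to Kiekintveld et al. [7]. Korzhyk et al. [8] implement marginal assignments of resources through the Birkhoff–von Neumann theorem. Xu [13] relates equilibrium computation to optimization over the pure strategies. Bustamante-Faúndez et al. [2] develop a general method for games whose mixed strategies have a perfect formulation.

The proof in [1] has three layers.

1. Edmonds' description of the matching polytope [4] is quoted. Short proofs of it were given by Lovász [9], who classifies the facets, and by Schrijver [11], who uses induction and contraction for perfect matchings and then reduces to that case.
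2. The description is used with the number of edges fixed. This step can be justified by Chvátal's characterization of adjacent vertices [3], as Kaibel and Walter explain [6, Section 3].
3. The resulting distribution over pairings is refined to one over plans by slicing a rectangle [1, Algorithm 1]. A separate lemma verifies this construction.

### 1.4. Contributions

We eliminate the third layer by using parallel edges, and we replace the first two by one minimization. Take the achievable vector of marginals nearest to the desired one, and use the difference as edge weights. If the difference is nonzero, a connected component of its support violates an odd set constraint. The argument needs no facets, adjacency, duality, contraction or induction. Its only tools are compactness and switching along an alternating path or cycle.

Several ingredients are borrowed. The statement of Lemma 1 is classical [4, 6]. Step 3 of its proof is the exchange argument for Gallai's lemma [5], which Lovász [9] applied to the matchings on a facet. The optimality condition for a nearest point is standard [12]. The count in Lemma 2 is essentially that of [1, Lemma 2]. What we add is the multigraph reading of (BP) and the use of the least squares residual to treat the degree, odd set and cardinality constraints together. We have not found this arrangement in the literature. All the borrowed steps are proved below.

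### 1.5. Structure of the Article

Section 2 gives the formulations. Section 3 constructs a random matching with prescribed marginals. Section 4 proves the main theorem and, for completeness, the equivalence with the second compact formulation of [1]. Section 5 concludes.

## 2. Problem Formulations

For a vector $h$ and a set $X$ of indices, write $h(X)=\sum_{i\in X}h_i$. The incidence vector of $X$ is $\chi^X$. An *$m$-matching* is a matching with exactly $m$ edges.

### 2.1. The game

Let $G=(V,E)$ be the graph of precincts and admissible pairings. For $U\subseteq V$, let $E(U)$ and $\delta(U)$ be the sets of edges with two ends and with one end in $U$, respectively. The set $J$ of targets is partitioned into sets $J_v$, $v\in V$. Put $J_U=\bigcup_{v\in U}J_v$, so that $J_e=J_u\cup J_v$ for $e=\{u,v\}$.

The set $I$ of pure defender strategies consists of the pairs $(\mathbf y,\mathbf w)\in\{0,1\}^E\times\{0,1\}^J$ such that $\mathbf y$ is the incidence vector of an $m$-matching of $G$ and

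$$
w(J)=m,\qquad w(J_U)\le y\big(E(U)\cup\delta(U)\big)\quad\forall U\subseteq V. \tag{2.1}
$$

Attacker type $k\in K$ occurs with probability $\pi^k$. If it attacks $j$, the defender receives $D^k(j|p)$ when $j$ is protected and $D^k(j|u)$ when it is not. The attacker receives $A^k(j|p)$ or $A^k(j|u)$. In terms of the affine functions

$$
D^k_j(\theta)=\theta D^k(j|p)+(1-\theta)D^k(j|u),\qquad
A^k_j(\theta)=\theta A^k(j|p)+(1-\theta)A^k(j|u),
$$

the payoffs under $(\mathbf y,\mathbf w)$ are $D^k_j(w_j)$ and $A^k_j(w_j)$.

Write $\mathbb E_{\mathbf x}$ for expectation when $(\mathbf y,\mathbf w)$ has distribution $\mathbf x$. Given a constant $M$, formulation **(D2)** maximizes $\sum_k\pi^kf^k$ over $(\mathbf x,\mathbf q,\mathbf s,\mathbf f)$, with $\mathbf s,\mathbf f\in\mathbb R^K$, subject to

$$
\begin{align}
&\mathbf x\in\mathbb R^I_{\ge0},\quad x(I)=1, \tag{2.2}\\
&\mathbf q^k\in\{0,1\}^J,\quad q^k(J)=1 &&\forall k, \tag{2.3}\\
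&f^k\le \mathbb E_{\mathbf x}[D^k_j(w_j)]+M(1-q^k_j) &&\forall j,k, \tag{2.4}\\
&0\le s^k-\mathbb E_{\mathbf x}[A^k_j(w_j)]\le M(1-q^k_j) &&\forall j,k. \tag{2.5}
\end{align}
$$

### 2.2. The compact formulation

Let $F=\{(e,j): e\in E,\ j\in J_e\}$. The *coverage* of $\mathbf x$ is the triple $(\mathbf c,\mathbf z,\mathbf g)$ given by

$$
c_j=\mathbb E_{\mathbf x}[w_j],\qquad z_e=\mathbb E_{\mathbf x}[y_e],\qquad g_{e,j}=\mathbb E_{\mathbf x}[y_ew_j]\quad\text{for }(e,j)\in F.
$$

Formulation **(BP)** maximizes $\sum_k\pi^kf^k$ over $(\mathbf c,\mathbf z,\mathbf g,\mathbf q,\mathbf s,\mathbf f)$ subject to (2.3) and

$$
\begin{align}
&\mathbf c\in[0,1]^J,\quad c(J)=m, \tag{2.6}\\
&\mathbf z\in[0,1]^E,\quad z(E)=m,\quad z(\delta(v))\le1 &&\forall v\in V, \tag{2.7}\\
&z(E(U))\le (|U|-1)/2 &&\forall U\subseteq V,\ |U|\ge3\text{ odd}, \tag{2.8}\\
&\mathbf g\in[0,1]^F,\quad \textstyle\sum_{j\in J_e}g_{e,j}=z_e &&\forall e\in E, \tag{2.9}\\
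&\textstyle\sum_{e:\,j\in J_e}g_{e,j}=c_j &&\forall j\in J, \tag{2.10}\\
&f^k\le D^k_j(c_j)+M(1-q^k_j) &&\forall j,k, \tag{2.11}\\
&0\le s^k-A^k_j(c_j)\le M(1-q^k_j) &&\forall j,k. \tag{2.12}
\end{align}
$$

In [1] there are also variables $g_{e,j}$ with $j\notin J_e$. They occur only in their own bounds, so we omit them.

## 3. Retrieving Matchings from Marginal Probabilities

We use one elementary fact. If $S$ and $T$ are matchings, each component $P$ of $S\triangle T$ is an alternating path or cycle, where a cycle may consist of two parallel edges. Thus $S\triangle P$ and $T\triangle P$ are matchings, and $|S\triangle P|\le |S|+1$.

**Lemma 1.** *Let $H=(V,F)$ be a finite loopless multigraph and $m\ge0$ an integer. Suppose that $\mathbf g\in\mathbb R^F_{\ge0}$ satisfies*

$$
g(F)=m,\qquad g(\delta_H(v))\le1\quad\forall v\in V,\qquad g(F(U))\le\tfrac{|U|-1}{2}\quad\forall U\subseteq V,\ |U|\ge3\text{ odd}.
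$$

*Then there is a random $m$-matching $S$ of $H$ with $\mathbb E[\chi^S]=\mathbf g$.*

*Proof.* By compactness, we may choose a distribution on the matchings with *at most* $m$ edges whose mean $\boldsymbol\mu=\mathbb E[\chi^S]$ minimizes $\|\mathbf g-\boldsymbol\mu\|^2$. Call a matching *used* if it has positive probability, and give the edges the weights $\mathbf r=\mathbf g-\boldsymbol\mu$. Moving probability $\varepsilon$ from a used matching $S$ to a matching $T$ changes the squared distance by $2\varepsilon(r(S)-r(T))+O(\varepsilon^2)$. Hence

$$
r(S)\ge r(T)\qquad\text{for every used $S$ and every matching $T$ with }|T|\le m. \tag{3.1}
$$

It follows that $\mathbf r\ge\mathbf 0$. Indeed, an edge with $r_a<0$ has $\mu_a>0$, and deleting it from a used matching would contradict (3.1).

If $\mathbf r=\mathbf 0$, the mean size is $g(F)=m$, so every used matching has exactly $m$ edges and we are done. Suppose that $\mathbf r\ne\mathbf 0$. Let $F_+$ be the set of edges of positive weight, and let $(U,B)$ be a component of $(V,F_+)$ with $B\neq\emptyset$. Call a matching *optimal* if it is contained in $F_+$ and has maximum weight among all matchings of $H$, of any size.

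*Step 1: $S\cap F_+$ is optimal for every used $S$.* Since $\mu(F)<g(F)=m$, some used $S$ has $|S|<m$. If a matching $T$ were heavier than $S$, then so would be $S\triangle P$ for some component $P$ of $S\triangle T$. This contradicts (3.1), because $|S\triangle P|\le m$. So $S$ has maximum weight. By (3.1) all used matchings have the same weight, and discarding edges of weight zero does not change it.

*Step 2: every $v\in U$ is missed by an optimal matching.* Since $v$ meets an edge of positive weight, $\mu(\delta_H(v))<g(\delta_H(v))\le1$. So some used matching misses $v$, and Step 1 applies.

*Step 3: no optimal matching misses two vertices of $U$.* Otherwise, choose an optimal $S$ and distinct $u,v\in U$ missed by $S$, with their distance in $(U,B)$ as small as possible. They are not adjacent in $(U,B)$, or we could add an edge of positive weight to $S$. Let $b$ be an interior vertex of a shortest path between them. By minimality $S$ covers $b$, and by Step 2 some optimal $T$ misses $b$. The component $P$ of $S\triangle T$ containing $b$ is therefore a path with $b$ as an end. As $S$ misses $u$ and $v$, either can lie on $P$ only as its other end. So $P$ avoids one of them, say $u$. Since

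$$
r(S\triangle P)+r(T\triangle P)=r(S)+r(T),
$$

the matching $S\triangle P$ is optimal. It misses $u$ and $b$, contrary to minimality.

Finally, an optimal matching can cover vertices of $U$ only with edges of $B$. By Steps 2 and 3, $|U|$ is odd, hence at least $3$, and every optimal matching has exactly $(|U|-1)/2$ edges in $B$. By Step 1, so does every used matching. Therefore

$$
\frac{|U|-1}{2}=\mu(B)<g(B)\le g(F(U)),
$$

which contradicts the hypothesis. □

## 4. Problem Equivalence

From now on, $F$ is the set defined in Section 2.2, and $H=(V,F)$ is the multigraph in which $(e,j)$ has the same ends as $e$. For an $m$-matching $S$ of $H$, put

$$
y^S_e=\sum_{j\in J_e}\chi^S_{e,j},\qquad w^S_j=\sum_{e:\,j\in J_e}\chi^S_{e,j}. \tag{4.1}
$$

The next lemma translates the definition of $I$. Its proof is a short count, given in Appendix A.

**Lemma 2.** *The map $S\mapsto(\mathbf y^S,\mathbf w^S)$ is a bijection from the $m$-matchings of $H$ onto $I$, and $\chi^S_{e,j}=y^S_ew^S_j$ for all $(e,j)\in F$.*

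We can now prove the main theorem, which is Theorem 3 of [1].

**Theorem 1.** *For the game of Section 2.1, formulations (D2) and (BP), with the same constant $M$, are equivalent. Precisely, $(\mathbf c,\mathbf z,\mathbf g,\mathbf q,\mathbf s,\mathbf f)$ is feasible for (BP) if and only if $(\mathbf c,\mathbf z,\mathbf g)$ is the coverage of some $\mathbf x$ such that $(\mathbf x,\mathbf q,\mathbf s,\mathbf f)$ is feasible for (D2). The two solutions have the same objective value.*

*Proof.* If $\mathbf x$ has coverage $(\mathbf c,\mathbf z,\mathbf g)$, then (2.4)–(2.5) are the same constraints as (2.11)–(2.12), because $D^k_j$ and $A^k_j$ are affine. The objective and (2.3) are common to both problems. It thus suffices to show that the coverages are exactly the solutions of (2.6)–(2.10).

By Lemma 2, a mixed strategy is a random $m$-matching $S$ of $H$, and its coverage is $\mathbb E[(\mathbf w^S,\mathbf y^S,\chi^S)]$. Each triple $(\mathbf w^S,\mathbf y^S,\chi^S)$ satisfies (2.6)–(2.8) because $(\mathbf y^S,\mathbf w^S)\in I$, and (2.9)–(2.10) by (4.1). These constraints are linear, so the coverage satisfies them too.

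Conversely, let $(\mathbf c,\mathbf z,\mathbf g)$ satisfy (2.6)–(2.10). Substituting (2.9) into (2.7)–(2.8) gives the hypotheses of Lemma 1 for $H$ and $\mathbf g$. Hence some random $m$-matching $S$ has $\mathbb E[\chi^S]=\mathbf g$. Taking expectations in (4.1) and using (2.9)–(2.10) gives $\mathbb E[\mathbf y^S]=\mathbf z$ and $\mathbb E[\mathbf w^S]=\mathbf c$. □

The proof does not use the integrality of $\mathbf q$, so it applies equally to the linear relaxations.

For completeness we include the second compact formulation of [1], which is not needed for Theorem 1. Formulation **(COMB)** has variables $(\mathbf t,\mathbf z,\mathbf g,\mathbf q)$. Abbreviate

$$
c_l=\sum_{j\in J}t^1_{lj},\qquad \widehat A^k_{lj}=A^k(l|p)\,t^k_{lj}+A^k(l|u)\,(q^k_j-t^k_{lj}),
$$

and define $\widehat D^k_{lj}$ in the same way. The problem is to maximize $\sum_k\pi^k\sum_j\widehat D^k_{jj}$ subject to (2.3), (2.7)–(2.10) and, for all $j,l\in J$ and $k\in K$,

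$$
0\le t^k_{lj}\le q^k_j,\qquad \sum_{i\in J}t^k_{li}=c_l,\qquad \sum_{i\in J}t^k_{ij}=mq^k_j,\qquad \widehat A^k_{jj}\ge\widehat A^k_{lj}. \tag{4.2}
$$

The following is Theorem 4 of [1], and the substitution in the proof is the one used there.

**Theorem 2.** *Suppose that $M$ is at least the difference between the largest and smallest payoffs. Then (BP) and (COMB) admit the same tuples $(\mathbf c,\mathbf z,\mathbf g,\mathbf q)$, and for each tuple they have the same best objective value.*

*Proof.* Fix $\mathbf q$ satisfying (2.3), and let $j_k$ be the target with $q^k_{j_k}=1$. The first three conditions in (4.2) hold exactly when $t^k_{lj}=c_lq^k_j$ and $\mathbf c$ satisfies (2.6). The fourth then reads

$$
A^k_{j_k}(c_{j_k})\ge A^k_l(c_l)\qquad\forall l,k, \tag{4.3}
$$

and the objective of (COMB) is $\sum_k\pi^kD^k_{j_k}(c_{j_k})$.

In (BP), constraint (2.12) forces $s^k=A^k_{j_k}(c_{j_k})$, and by the choice of $M$ it then reduces to (4.3). Likewise, the largest value of $f^k$ allowed by (2.11) is $D^k_{j_k}(c_{j_k})$. The remaining constraints are common to both problems. □

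## 5. Conclusions

The coverage constraints of (BP) describe the $m$-matchings of a multigraph with one edge for each possible patrol, and one nearest point argument proves that the description is exact. This gives the equivalence theorem of [1] without a cited polyhedral theorem or a procedure for assigning targets.

Our argument establishes existence, and we make no new claim about running times. It does show that any decomposition of $\mathbf g$ into $m$-matchings of $H$ is already a mixed strategy with the required coverage.

## Appendix A. Proof of Lemma 2

An $m$-matching $S$ of $H$ consists of an $m$-matching $\mathbf y$ of $G$ and a choice of one target in each set $J_e$ with $y_e=1$. These $m$ sets are disjoint, so $\mathbf w^S$ is the incidence vector of the chosen targets and $\chi^S_{e,j}=y^S_ew^S_j$. In particular, the map is injective. It remains to show that, for a given $\mathbf y$, a binary vector $\mathbf w$ satisfies (2.1) exactly when it selects one target in each of these sets and no others.

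If $\mathbf w$ has this form, then $w(J)=m$, and distinct selected targets in $J_U$ belong to distinct matching edges that meet $U$. This gives (2.1).

Conversely, assume (2.1). Taking $U$ to be the set of unmatched precincts shows that no target outside the $m$ sets is selected. Taking $U=e$ for a matching edge $e$ gives $w(J_e)\le1$. Since $w(J)=m$, each of the $m$ sets contains exactly one selected target. □
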